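# WHEN MORE SIMULATIONS HURT: EXACT RATES FOR THE MAXIMUM MATCHING SUPPORT PROBABILITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

## Summary

The Maximum Matching Support Probability Estimate (MMSPE) of Yatracos (2021) draws $N_{rep}$ samples at each point of a grid in $\Theta\subset R^m$. It reports the average of the points whose samples fall most often within Kolmogorov distance $\epsilon$ of the data. We ask what happens to this estimate as $N_{rep}$ grows. For $n$ i.i.d. real observations from a smooth model there is a threshold at $\ln N_{rep}\approx 2n\epsilon^2$, and when $m\ge2$ crossing it makes the estimate *worse*. With the proposed tolerance, of order $\sqrt{\ln n/n}$, the error is $O_P(n^{-1/2})$ below the threshold. Above it, the exact order is $n^{-1/2}$ for $m=1$, $(\ln n)^{1/6}n^{-1/2}$ for $m=2$, and $(\ln n)^{1/2}n^{-1/2}$ for $m\ge3$. Limit laws are obtained from a Chebyshev approximation of Brownian motion inside a parabolic band. For small fixed $\epsilon$ and $m\geq 2$ the maximizers are inconsistent above the threshold: they inflate the density at the median by $\operatorname{artanh}(2\epsilon)/(2\epsilon)$, whatever the model.

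*Some key words:* Approximate Bayesian Computation; Chebyshev alternation; Cube-root asymptotics; Intractable models; Kolmogorov distance; Maximum Matching Support Probability Estimate

## 1 Introduction

In a Data-Generating Experiment the c.d.f. $F_\theta$ of the observations cannot be evaluated, but samples can be drawn at any parameter value. Yatracos (2021) proposed to estimate $\theta$ by the value whose samples match the data most frequently. He obtained an upper bound of order $\sqrt{\ln n/n}$ for Euclidean parameters, and he expected Matching estimates to improve as computers permit more comparisons.

His bound does not involve the number $N_{rep}$ of repetitions. Repetitions serve to estimate the probability of a match, so it seems that more of them can only help. This presumes that the maximizer of the exact probability is a good estimate. We identify that maximizer and compare it with the estimate obtained from few repetitions. There are three findings.

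a) With few repetitions, many grid points match every time. Their average is $\sqrt n$-consistent (Proposition 5.3).

b) With many repetitions, the winner is decided by rare mismatches. These occur near the median, in a window that carries probability of order $(n\epsilon^2)^{-1/3}$. The estimate fits the height, slope and curvature of the c.d.f. in this window, with random errors of orders $n^{-1/2}$, $(\epsilon/n)^{1/3}$ and $\epsilon$. The rate therefore depends on whether the model has one, two or more parameters (Propositions 5.1, 5.2 and Corollary 5.1).

c) The fitted slope has relative bias $\operatorname{artanh}(2\epsilon)/(2\epsilon)-1$, which is free of the model. It dominates the random error of the slope when $\epsilon\gg n^{-1/5}$.

The Minimum Distance estimate of Wolfowitz (1957) is $\sqrt n$-consistent in smooth models (Pollard, 1980), so the loss in b) is not forced by the Kolmogorov distance. Maximizers of an Approximate Bayesian Computation (ABC) likelihood were studied by Rubio and Johansen (2013) and by Dean *et al.* (2014). The latter match observations one at a time and find an asymptotic bias for fixed tolerance.

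Li and Fearnhead (2018) and Frazier *et al.* (2018) show, for summaries of fixed dimension, that the ABC posterior mean can be $\sqrt n$-consistent when $\sqrt n\epsilon\to\infty$. This is the precedent for a), because MMSPE with $N_{rep}=1$ is an average of accepted values. Frazier (2020) treats distances between empirical measures when $\sqrt n\epsilon\to0$. Legramanti *et al.* (2025) bound posterior concentration for a class of distances that includes Kolmogorov's, and Nguyen (2026) obtains minimax rates for ABC. We know of no earlier lower bound, limit law or threshold for MMSPE.

Several ideas used here are classical. Large values of the Kolmogorov statistic arise near the median; see Abrahamson (1967) and Janssen (1995). Brownian motion set against a parabola produces cube-root rates; see Chernoff (1964) and Kim and Pollard (1990). The band in section 3 is that of Berk and Jones (1979), and the blocking argument used to bound its exit probability is that of Dümbgen and Wellner (2023).

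Sections 2 and 3 describe the method and its reduction to a penalized distance. Examples are in section 4, the rates in section 5 and the proofs in section 6.

## 2 The Maximum Matching Support Probability Method

Let $\Theta\subset R^m$ be compact, with $\theta$ in its interior. The sample $\mathbf X$ consists of $n$ i.i.d. real observations with continuous c.d.f. $F=F_\theta$, and $\hat F$ is its empirical c.d.f. The Kolmogorov distance is $d_K(G,H)=\sup_x|G(x)-H(x)|$.

The discretization $\Theta_n^*$ is the intersection of $\Theta$ with a cubic lattice of mesh $a_n\le1/n$. It has $N_n$ points.

**Definition 2.1** (Yatracos, 2021, Definition 5.1 and Remark 5.2) *For each $\vartheta\in\Theta_n^*$ draw $N_{rep}$ samples $\mathbf X^*(\vartheta)$ of size $n$ from $F_\vartheta$, all independently. A sample matches if $d_K(\hat F_{\mathbf X^*(\vartheta)},\hat F)\le\epsilon$. Let $\mathcal M_n$ be the set of grid points with the most matches. The estimate $\hat\theta_{MMSPE}$ is the average of $\mathcal M_n$.*

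The probability of a mismatch is
$$Q(\vartheta)=P[d_K(\hat F_{\mathbf X^*(\vartheta)},\hat F)>\epsilon\mid\mathbf X].$$

Put $c=\sqrt n\,\epsilon$. Two kinds of tolerance are considered.

$(\mathcal V)$ *Vanishing:* $\epsilon\to0$ and $c\to\infty$.

$(\mathcal F)$ *Fixed:* $\epsilon\in(0,\epsilon_0]$ is constant, where $\epsilon_0>0$ is small and depends on the model and on $\theta$.

Define
$$K(r,p)=r\ln\frac rp+(1-r)\ln\frac{1-r}{1-p},\qquad \kappa=K(\tfrac12+\epsilon,\tfrac12)=2\epsilon^2+O(\epsilon^4).$$

**Definition 2.2** *There are* few *repetitions if $1\le N_{rep}\le e^{(1-\delta)n\kappa}$, and* many *if $N_{rep}\ge e^{(1+\delta)n\kappa}\ln N_n$, for some fixed $\delta\in(0,1)$.*

**Remark 2.1** In a Lipschitz model, the tolerance in equations (33) and (39) of Yatracos (2021) is $\sqrt{\ln N_n/n}+O(a_n)$. The threshold is then $N_{rep}=N_n^{2+o(1)}$. For $a_n=1/n$ this tolerance has order $\sqrt{\ln n/n}$, and we call it the *standard tolerance*.

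## 3 From Matching Support to a Penalized Kolmogorov Distance

Throughout, $C$ is a positive constant, free of $n$ and $\epsilon$, whose value may change. The notation $a\asymp b$ means $b/C\le a\le Cb$.

For $k>0$ and $0\le p\le1$ let
$$\eta_k(p)=\max\{r-p:\ 0\le r\le1,\ K(r,p)\le k\}.$$
Since $K$ is jointly convex and $K(p,p)=0$, the function $\eta_k$ is concave and
$$(k/k')\,\eta_{k'}\le\eta_k\le\eta_{k'},\qquad k\le k'. \tag{1}$$
Pinsker's inequality gives $\eta_k\le\sqrt{k/2}$.

For a candidate $\vartheta$ write $\sigma=\sigma(x)=F_\vartheta(x)-\frac12$, and set
$$\Gamma_k^\pm(\vartheta,x)=\pm\{F_\vartheta(x)-\hat F(x)\}+\eta_k(\tfrac12\pm\sigma)-\epsilon,\qquad \Gamma_k(\vartheta)=\sup_x\max_\pm\Gamma^\pm_k(\vartheta,x).$$
These quantities determine $Q$ up to powers of $c$.

**Lemma 3.1** *Let $\tau=1/(n\epsilon)$ and $\kappa/2\le k\le\kappa$. For large $c$, all data and all $\vartheta$:*

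*a) if $\Gamma_k(\vartheta)\le-\tau$, then $Q(\vartheta)\le Cc^4e^{-nk}$;*

*b) if $\Gamma_k(\vartheta)>\tau$, then $Q(\vartheta)\ge e^{-nk}/(Cc)$.*

The shape of $\eta_\kappa$ near $\frac12$ is described by
$$\ell=2\operatorname{artanh}(2\epsilon),\qquad \rho=\frac{4\epsilon}{\ell},\qquad B=\frac{2\epsilon\rho}{1-4\epsilon^2}+\frac{(1-\rho)^2}{2\epsilon\rho}.$$
Thus $\rho=1-\frac43\epsilon^2+O(\epsilon^4)$ and $B=2\epsilon+O(\epsilon^3)$. With
$$\pi(\sigma)=\epsilon-(1-\rho)\sigma-\eta_\kappa(\tfrac12+\sigma),\qquad E(x)=\rho\,\sigma(x)-\{\hat F(x)-\tfrac12\},$$
we have the identity
$$\Gamma^\pm_k(\vartheta,x)=\pm E(x)-\pi(\pm\sigma)-(\eta_\kappa-\eta_k)(\tfrac12\pm\sigma). \tag{2}$$
So $\Gamma_\kappa$ is a Kolmogorov distance in which the candidate c.d.f. is contracted by $\rho$ and discrepancies away from the median are discounted by $\pi$.

The discount balances the fluctuations of $\hat F$ in a window of width $\omega$ and height $\gamma$, where
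$$\omega=(nB^2)^{-1/3}\asymp c^{-2/3},\qquad \gamma=B\omega^2=\sqrt{\omega/n}\asymp n^{-1/2}c^{-1/3}.$$
Under either $(\mathcal V)$ or $(\mathcal F)$,
$$\tau+a_n=o(\gamma),\qquad n^{-1/2}=o(\epsilon\omega),\qquad n\ell\gamma\asymp c^{2/3}. \tag{3}$$

**Lemma 3.2** *Let $\epsilon$ be small and $|\sigma|\le\frac12$.*

*a) $\pi(\sigma)\asymp\epsilon\sigma^2$, and $\pi(\sigma)=\rho^2B\sigma^2\{1+O(|\sigma|)\}$ uniformly in $\epsilon$.*

*b) With $\pi_0(\sigma)=1-\sqrt{1-4\sigma^2}$, the ratio $\pi(\sigma)/\{\epsilon\pi_0(\sigma)\}$ tends to 1 as $\epsilon\to0$, uniformly in $\sigma\ne0$.*

*c) Fix $v>0$ and put $k(v)=\kappa-v\ell\gamma$. Then $0\le\eta_\kappa-\eta_{k(v)}\le Cv\gamma$ for large $n$, and $(\eta_\kappa-\eta_{k(v)})(p_n)=\{v+o(1)\}\gamma$ whenever $p_n\to\frac12$.*

In the units $\omega$ and $\gamma$ the problem has the following limit.

**Definition 3.1** *Let $W$ be two-sided standard Brownian motion with $W(0)=0$. For $z\in R^3$ put $P_z(y)=z_0+z_1y+z_2y^2$ and*
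$$\Psi(z)=\sup_{y\in R}\{|P_z(y)-W(y)|-y^2\}.$$

**Lemma 3.3** *Let $J\subset[-1,1]$ be a closed interval, possibly a point, that meets $(-1,1)$. Almost surely, $\Psi$ is continuous on $\{|z_2|<1\}$ and has a unique minimizer $Z^J=(Z_0,Z_1,Z_2)$ on $R^2\times J$, with $|Z_2|<1$. The law of $Z_1$ has no atoms, and that of $Z_2$ has none in the interior of $J$.*

## 4 Applications

The examples use the results of section 5. In each, $\Theta$ is a compact box on which scale parameters are positive.

**Example 4.1** Consider a normal mean with known variance, under $(\mathcal V)$ and with many repetitions. Then $\hat\theta_{MMSPE}$ equals the sample median up to $o_P(n^{-1/2})$, so its efficiency is $2/\pi$.

**Example 4.2** Consider the normal or Cauchy family with location $a$ and scale $b$, and many repetitions. The estimate of $a$ is again equivalent to the sample median. Under $(\mathcal V)$,
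$$\Big(\frac n{2\epsilon}\Big)^{1/3}\Big(\frac{\rho\, b}{\hat b}-1\Big)\ \Rightarrow\ Z_1,\qquad J=\{0\}.$$
Under $(\mathcal F)$,
$$\hat b=b\,\frac{2\epsilon}{\operatorname{artanh}(2\epsilon)}+O_P(n^{-1/3}).$$

**Example 4.3** Tukey's $g$-and-$h$ model with $h>0$ has, at level $\Phi(t)$, the quantile
$$a+b\,\frac{e^{gt}-1}{g}\,e^{ht^2/2}=a+bt+\tfrac12bg\,t^2+b(\tfrac16g^2+\tfrac12h)\,t^3+O(t^4).$$
Here $F_\vartheta(x)=\Phi(t_\vartheta(x))$, and the $\vartheta$-derivatives of $t_\vartheta$ grow at most exponentially in $|t_\vartheta|$. Hence the first two $\vartheta$-derivatives of $F_\vartheta$ are bounded. The four Taylor coefficients determine $(a,b,g,h)$ through a nonsingular triangular map. This gives $(\mathcal A1)$–$(\mathcal A3)$ below.

Take the standard tolerance. With $N_{rep}=1$, or any $N_{rep}\le N_n^{1.9}$, all four errors are $O_P(n^{-1/2})$. With $N_{rep}\ge N_n^{2.1}$, the errors in $a$, $b$ and $g$ have exact orders
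$$\frac1{\sqrt n},\qquad\frac{(\ln n)^{1/6}}{\sqrt n},\qquad\frac{(\ln n)^{1/2}}{\sqrt n}.$$

## 5 Rates of Convergence for MMSPE

### 5.1 Assumptions and Results

*Notation:* an error has *exact order* $r_n$ if its norm divided by $r_n$, and the reciprocal of this ratio, are both bounded in probability.

$(\mathcal A1)$ *Differentiability.* There is a bounded $\dot F:R\to R^m$ such that, for all $\vartheta,\vartheta'\in\Theta$,
$$\sup_x|F_\vartheta(x)-F(x)-(\vartheta-\theta)^T\dot F(x)|\le C|\vartheta-\theta|^2,$$
$$d_K(F_\vartheta,F_{\vartheta'})\le C|\vartheta-\vartheta'|,\qquad d_K(F_\vartheta,F)\ge|\vartheta-\theta|/C.$$

$(\mathcal A2)$ *Smoothness at the median.* Let $F(x_0)=\frac12$. The map $(\vartheta,x)\mapsto F_\vartheta(x)$ is $C^4$ near $(\theta,x_0)$, and the density $f_\theta(x_0)$ is positive.

For $\vartheta$ near $\theta$ and $|s|\le s_0$, with $s_0$ small, Taylor's theorem then gives
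$$F_\vartheta(F^{-1}(\tfrac12+s))-\tfrac12=j_0(\vartheta)+j_1(\vartheta)s+j_2(\vartheta)s^2+O(|\vartheta-\theta|\,|s|^3). \tag{4}$$
In particular $j_0=F_\vartheta(x_0)-\frac12$ and $j_1=f_\vartheta(x_0)/f_\theta(x_0)$. At $\theta$ the three coefficients are $0,1,0$. Their gradients at $\theta$ are denoted by $\nabla j_i$.

$(\mathcal A3)$ *Rank.* The first $\min(m,3)$ of the vectors $\nabla j_0,\nabla j_1,\nabla j_2$ are linearly independent.

For $m\ge2$, the model enters the limit law under $(\mathcal V)$ through one number,
$$q_*=\max_{u\in U}\tfrac12u^T\nabla j_2,\qquad U=\{u:\ |u^T\dot F(x)|\le\pi_0(F(x)-\tfrac12)\ \text{for all }x\}.$$
The set $U$ is compact, convex and symmetric. Since $\pi_0(s)=2s^2+O(s^4)$, each $u\in U$ is orthogonal to $\nabla j_0$ and $\nabla j_1$, and $q_*\le1$. Conversely, every sufficiently short vector orthogonal to these two gradients lies in $U$. So $q_*=0$ when $m=2$, and $q_*>0$ when $m\ge3$.

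### 5.2 Exact rates and limit laws with many repetitions

Define the local coordinates
$$z(\vartheta)=\left(\frac{\rho j_0(\vartheta)-\{\hat F(x_0)-\frac12\}}{(n^2B)^{-1/3}},\ \ \frac{\rho j_1(\vartheta)-1}{(B/n)^{1/3}},\ \ \frac{\rho j_2(\vartheta)}{B}\right).$$
The denominators are $\gamma$, $\gamma/\omega$ and $\gamma/\omega^2$.

**Proposition 5.1** *Assume $(\mathcal A1)$–$(\mathcal A3)$, $m\ge2$ and many repetitions. Let $\vartheta_n$ be any element of $\mathcal M_n$.*

*a) Under $(\mathcal V)$, $\vartheta_n-\theta=O_P(\epsilon)$ and $z(\vartheta_n)\Rightarrow Z^J$, with $J=[-q_*,q_*]$.*

*b) Under $(\mathcal F)$, $z(\vartheta_n)=O_P(1)$. In particular $\vartheta_n$ is inconsistent, since*
$$\frac{f_{\vartheta_n}(x_0)}{f_\theta(x_0)}=\frac{\operatorname{artanh}(2\epsilon)}{2\epsilon}+O_P(n^{-1/3}).$$

*c) Under $(\mathcal F)$ with $m=2$, let $\theta_\epsilon$ be the solution near $\theta$ of $(j_0,j_1)=(0,1/\rho)$. Then $\vartheta_n\to\theta_\epsilon$ in probability and $z(\vartheta_n)\Rightarrow Z^J$, with $J=\{\rho j_2(\theta_\epsilon)/B\}$.*

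**Proposition 5.2** *Assume $(\mathcal A1)$–$(\mathcal A3)$, $(\mathcal V)$, $m=1$ and many repetitions. Uniformly over $\vartheta\in\mathcal M_n$,*
$$\vartheta-\theta=\frac{\hat F(x_0)-\frac12}{\dot F(x_0)}+o_P(n^{-1/2}).$$

**Corollary 5.1** *Assume $(\mathcal A1)$–$(\mathcal A3)$ and many repetitions. Under $(\mathcal V)$, $\hat\theta_{MMSPE}-\theta$ has the following exact order.*

| | any tolerance in $(\mathcal V)$ | standard tolerance |
|---|---|---|
| $m=1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $m=2$ | $(\epsilon/n)^{1/3}+\epsilon^2$ | $(\ln n)^{1/6}\,n^{-1/2}$ |
| $m\ge3$ | $\epsilon$ | $(\ln n)^{1/2}\,n^{-1/2}$ |

*If $m=2$, or if $m\ge 3$ and $\epsilon=o(n^{-2/7})$, Proposition 5.1 also holds with $\hat\theta_{MMSPE}$ in place of $\vartheta_n$.*

Thus the upper rate of Yatracos (2021) is attained when $m\ge3$.

### 5.3 Upper bound on the rate with few repetitions

**Proposition 5.3** *Assume $(\mathcal A1)$, $(\mathcal V)$ and few repetitions. For every $m\ge1$,*
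$$\hat\theta_{MMSPE}-\theta=O_P(n^{-1/2}+\epsilon^{3/2}).$$
*The estimate is therefore $\sqrt n$-consistent when $\epsilon=O(n^{-1/3})$, which includes the standard tolerance.*

**Remark 5.1** Under $(\mathcal V)$, the ratio of the error with many repetitions to the error with few tends to infinity in probability when $m\ge3$. The same holds for $m=2$ when $\epsilon=o(n^{-2/7})$.

**Remark 5.2** The results do not cover the critical case $\ln N_{rep}=\{1+o(1)\}n\kappa$, grids as coarse as $n^{-1/2}$, or discrete, dependent or multivariate observations. For $m\ge4$, only three coordinates of the limit law are identified.

## 6 Appendix

Let $U_n$ be the empirical c.d.f. of $n\geq 2$ uniform variables, $\alpha_n(p)=\sqrt n\{U_n(p)-p\}$, and $\mathbb B$ a Brownian bridge.

**Proposition 6.1** (Known results)

*a) (Massart, 1990) $P[\sup|\alpha_n|>t]\le2e^{-2t^2}$. The same bound holds for $\mathbb B$.*

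*b) (Komlós, Major and Tusnády, 1975) The processes can be coupled so that $P[\sup|\alpha_n-\mathbb B|>C(\ln n+t)/\sqrt n]\le e^{-t}$ for all $t>0$.*

*c) (Zubkov and Serov, 2013) For $0<p<1$ and $1\le i<n$,*
$$P[nU_n(p)\ge i]\ge1-\Phi\big(\operatorname{sgn}(i-np)\sqrt{2nK(i/n,p)}\big).$$

*d) (Prékopa, 1973) Marginals of log-concave functions are log-concave.*

**Proof of Lemma 3.1:** Represent the simulated empirical c.d.f. as $U_n(F_\vartheta(x))$.

a) A mismatch implies that, for some $p$, either $U_n(p)-p>\eta_k(p)+\tau$ or $p-U_n(p)>\eta_k(1-p)+\tau$. By symmetry it suffices to bound the first event.

The process $M(p)=\{U_n(p)-p\}/(1-p)$ is a martingale. With $p_0=e^{-nk}$, Kolmogorov's maximal inequality gives
$$P\Big[\sup_{p\le p_0}|U_n(p)-p|>\tau\Big]\le\frac{2p_0}{n\tau^2}=2c^2e^{-nk}.$$
The same bound holds on $[1-p_0,1]$.

Cover $[p_0,1-p_0]$ by at most $2(nk)^2+1$ intervals $[p_1,p_2]$, on each of which the odds $p/(1-p)$ vary by a factor at most $e^{1/(nk)}$. For $0<y\le1$,
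$$K(p+y(1-p),p)=\int_0^y\frac{y-t}{\{p/(1-p)+t\}(1-t)}\,dt.$$
If the first event occurs at $p\in[p_1,p_2]$, this expression exceeds $k$ at $y=M(p)>0$. Hence
$$K(p_2+y(1-p_2),p_2)\ge ke^{-1/(nk)}\ge k-1/n.$$
Doob's inequality for $e^{\lambda M}$ on $[0,p_2]$, optimized over $\lambda$, bounds the probability of this by $e^{1-nk}$. Sum over the intervals and use $nk\asymp c^2$.

b) By symmetry suppose that $\Gamma_k^+(\vartheta,x)>\tau$. Put $p=F_\vartheta(x)$ and $i=\lfloor n(p+\eta_k(p))\rfloor$. As $\tau\ge1/n$, we have $i>n(\hat F(x)+\epsilon)$, so $nU_n(p)\ge i$ forces a mismatch. For $i<n$, Proposition 6.1c) bounds its probability below by $1-\Phi(\sqrt{2nk})\ge e^{-nk}/(Cc)$. For $i=n$ the probability is $e^{-nK(1,p)}\ge e^{-nk}$. $\square$

**Proof of Lemma 3.2:** The function
$$\epsilon^{-2}K(p+\epsilon y,p)=y^2\int_0^1\frac{(1-t)\,dt}{(p+t\epsilon y)(1-p-t\epsilon y)}$$
is smooth up to $\epsilon=0$, where it equals $y^2/\{2p(1-p)\}$. So is $\kappa/\epsilon^2$, with value 2 there. By the implicit function theorem, $\eta_\kappa(p)/\epsilon$ is smooth in $(\epsilon,p)$ for $p$ in any compact part of $(0,1)$ and small $\epsilon\geq0$. Its value at $\epsilon=0$ is $2\sqrt{p(1-p)}$. The convergence to this limit is uniform on $[0,1]$, because the functions are concave and nonnegative and the limit vanishes at both ends.

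At $(r,p)=(\frac12+\epsilon,\frac12)$ the partial derivatives of $K$ are
$$K_r=\ell,\quad K_p=-4\epsilon,\quad K_{rr}=\frac4{1-4\epsilon^2},\quad K_{rp}=-4,\quad K_{pp}=4.$$
Implicit differentiation shows that $p+\eta_\kappa(p)$ has derivatives $\rho$ and $-2\rho^2B$ at $\frac12$. Its third derivative is $O(\epsilon)$ nearby. This proves the expansion in a). The expansion near $\sigma=0$ and the uniform convergence elsewhere give b), and hence $\pi(\sigma)\asymp\epsilon\sigma^2$.

The first claim of c) follows from (1), since $\eta_\kappa\le C\epsilon$ and $\ell/\kappa\le C/\epsilon$. For the second, both $\eta_\kappa(p_n)$ and $\eta_{k(v)}(p_n)$ equal $\epsilon\{1+o(1)\}$. Between the corresponding values of $r$,
$$K_r(r,p_n)=\int_{p_n}^r\frac{dt}{t(1-t)}=\ell\{1+o(1)\}.$$
Apply the mean value theorem. $\square$

**Proof of Lemma 3.3:** Almost surely, $W(y)=o(|y|)$ at infinity, $W$ is unbounded above and below on each half-line, and $W$ is not differentiable at 0.

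The function $\Psi$ is convex and lower semicontinuous. Its sublevel sets are bounded, as is seen from $y=0,\pm1$. It is finite, hence continuous, for $|z_2|<1$, and it is infinite for $|z_2|=1$. So its minimum $V$ on $R^2\times J$ is attained. Also $V>0$, because $|P_z-W|\le y^2$ would make $W$ differentiable at 0.

*Uniqueness.* We use Chebyshev's alternation argument. At a minimizer $z$, the contact sets
$$S_\pm=\{y:\ \pm(P_z(y)-W(y))=V+y^2\}$$
are compact and disjoint. If a polynomial of degree at most two is positive on $S_+$ and negative on $S_-$, subtracting a small multiple of it from $P_z$ lowers $\Psi$. Such a polynomial of degree at most $d$ exists unless there are $d+2$ contacts with alternating signs. So there are at least three contacts, and at least four if $z_2$ is interior to $J$.

The midpoint of two minimizers is a minimizer, and at each of its contacts the two polynomials agree. They are therefore equal.

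*Atoms.* Fix $t$. Suppose that $Z_1=t$, or that $Z_2=t$ with $t$ interior to $J$. Then there are $d$ contacts, $d=3$ or $4$, while $(Z^J,V)$ lies in one of finitely many nonrandom affine spaces $A$ of dimension $d-1$. The free coordinates of $A$ are $(z_0,v)$ when $Z_2$ is an endpoint of $J$. Otherwise they are $(z_0,z_2,v)$ or $(z_0,z_1,v)$.

Enclose the contacts in disjoint compact intervals $I_i$ with rational endpoints, and let $e_i$ be their signs. Then 0 is in the range of the Lipschitz map $T_W:A\to R^d$ given by
$$T_W(z,v)=\Big(\max_{y\in I_i}\{e_i(P_z(y)-W(y))-y^2\}-v\Big)_{i\le d}.$$
This range has Lebesgue measure zero.

Now fix $A$, the intervals and the signs. For $\xi\in R^d$ choose $\varphi_\xi$ smooth, compactly supported, linear in $\xi$, and equal to $e_i\xi_i$ on $I_i$. Replacing $W$ by $W+\varphi_\xi-\varphi_\xi(0)$ translates the range by $-\xi$, because the constant is absorbed by $z_0$. By Fubini's theorem, for almost every $\xi$ the translated range misses 0 almost surely. By the Cameron–Martin theorem the shifted process has a law equivalent to that of $W$. Hence the range of $T_W$ misses 0 almost surely. There are only countably many choices of $A$, intervals and signs. $\square$

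**Lemma 6.1** *With many repetitions, the probability tends to 1 that*
$$Q(\vartheta)\le3\min_{\Theta_n^*}Q\qquad\text{for every }\vartheta\in\mathcal M_n. \tag{5}$$

**Proof of Lemma 6.1:** We have $\hat F(x_0)=\frac12+o_P(\epsilon)$. If $F_\vartheta(x_0)\ge\frac12$, then
$$Q(\vartheta)\ge P[U_n(\tfrac12)>\hat F(x_0)+\epsilon\mid\mathbf X].$$
The symmetric bound holds otherwise. By Proposition 6.1c), $\min Q\ge e^{-\{1+o_P(1)\}n\kappa}$, so $N_{rep}\min Q/\ln N_n\to\infty$ in probability.

By Chernoff's bound, all $N_n$ mismatch counts lie between $\frac12$ and $\frac32$ times their means, except with conditional probability at most $2N_n\exp(-N_{rep}\min Q/12)$. This implies (5). $\square$

**Proof of Proposition 5.1:**

*Step 1: coupling.* Write $\hat F=U_n\circ F$, $s=F(x)-\frac12=\omega y$ and
$$W_n(y)=\gamma^{-1}\{U_n(\tfrac12+\omega y)-U_n(\tfrac12)-\omega y\},\qquad|y|\le1/(2\omega).$$
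Fix one Brownian motion $W$. For each $n$, use Proposition 6.1b) to couple $\alpha_n$ with the Brownian bridge
$$\sqrt\omega\,\Big\{W\Big(\frac{p-1/2}\omega\Big)-(1-p)W\Big(\frac{-1}{2\omega}\Big)-pW\Big(\frac1{2\omega}\Big)\Big\}.$$
Then $W_n(y)=W(y)+y\,O_P(\sqrt\omega)+O_P(\ln n/\sqrt{n\omega})$ uniformly in $y$. Hence, in probability,
$$\sup_y\frac{|W_n(y)-W(y)|}{1+|y|}\to0,\qquad\frac{d_K(\hat F,F)}{\epsilon\omega}\to0. \tag{6}$$

We prove convergence in probability on this space, uniformly over $\mathcal M_n$. Passing to subsequences, assume that almost surely (6) holds and (5) holds eventually. The rest of the argument is for a fixed outcome.

*Step 2: the local limit.* If $|\vartheta-\theta|\le C\epsilon$, then (4) gives, uniformly for bounded $y$,
$$E(x)/\gamma=P_{z(\vartheta)}(y)-W_n(y)+o(1). \tag{7}$$
Suppose also that $z(\vartheta)\to z$ along a sequence of candidates. Then $j_0=o(\omega)$ and $\rho j_1\to1$, so $\sigma=\omega y/\rho+o(\omega)$. By (2) and Lemma 3.2, uniformly for bounded $y$,
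$$\Gamma^\pm_{k(v)}(\vartheta,x)/\gamma\ \to\ \pm\{P_z(y)-W(y)\}-y^2-v. \tag{8}$$

*Step 3: consequences of a small criterion.* Suppose that a sequence satisfies $\Gamma_{k(v)}(\vartheta)\le\tau$. Since $\eta_k\ge0$, we have $d_K(F_\vartheta,\hat F)\le\epsilon+\tau$, and $(\mathcal A1)$ gives $|\vartheta-\theta|\le C\epsilon$. By (2) and Lemma 3.2c),
$$|E(x)|\le\max_\pm\pi(\pm\sigma)+O(\gamma)\qquad\text{for all }x. \tag{9}$$

At $x_0$ this yields $\rho|j_0|\le C\epsilon j_0^2+o(\omega)$. As $\epsilon$ is small, $j_0=o(\omega)$. Hence $\sigma=O(\omega)$ at $y=0,\pm1$, and there (9) gives $E=O(\gamma)$. By (7), $z(\vartheta)$ is bounded. By (8), each of its limit points satisfies $\Psi(z)\le v$.

In cases a) and c), each limit point also has $z_2\in J$. For a), pass to a subsequence along which $(\vartheta-\theta)/\epsilon\to u$. Divide (9) by $\epsilon$ at fixed $x$ and use Lemma 3.2b) to obtain $u\in U$. Then $z_2=\frac12u^T\nabla j_2\in J$. For c), $(j_0,j_1)\to(0,1/\rho)$ and this pair is a local coordinate system. So $\vartheta\to\theta_\epsilon$.

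*Step 4: a good grid point.* Let $L$ be the span of $\nabla j_0$ and $\nabla j_1$. Under $(\mathcal F)$, for any $m\ge2$, let $\theta_\epsilon$ be the solution near $\theta$ in $\theta+L$ of $(j_0,j_1)=(0,1/\rho)$, and define $J$ as in c). Since $\theta_\epsilon-\theta=O(\epsilon^2)$, the single point of $J$ is $O(\epsilon)$ and lies in $(-1,1)$.

In both regimes let $V=\Psi(Z^J)$ and fix $v>V$. We claim that eventually some grid point has $\Gamma_{k(v)}\le-\tau$.

Under $(\mathcal F)$ take $z=Z^J$ and $u=0$. Under $(\mathcal V)$ take $z=(Z_0,Z_1,(1-\zeta)Z_2)$, with $\zeta>0$ so small that $\Psi(z)<v$, and choose $u\in(1-\zeta)U$ with $\frac12u^T\nabla j_2=z_2$.

At $\theta+\epsilon u$ we have $(j_0,j_1)=(0,1)+O(\epsilon^2)$. By the inverse function theorem, a correction in $L$ makes the first two local coordinates equal to $(z_0,z_1)$. Round the corrected point to the nearest grid point $\vartheta$. By (3) and (6),
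$$|\vartheta-\theta-\epsilon u|\le C\epsilon^2+o(\epsilon),\qquad z(\vartheta)\to z. \tag{10}$$

Put $R(x)=\sigma(x)-j_0(\vartheta)-j_1(\vartheta)s$. Then, for all $x$,
$$|R(x)-\epsilon u^T\dot F(x)|\le\{C\epsilon^2+o(\epsilon)\}s^2. \tag{11}$$
For $|s|>s_0$ this follows from $(\mathcal A1)$ and (10). For $|s|\le s_0$, the difference and its first $s$-derivative vanish at 0. Its second derivative is bounded by $C\epsilon^2+o(\epsilon)$, by $(\mathcal A2)$ and (10).

For $|y|\ge1$ we have $\sigma/s=1+O(\epsilon)+o(1)$ uniformly, because $j_0=o(\omega)$ and $|R|\le C\epsilon s^2$. Under $(\mathcal V)$, (11) and Lemma 3.2b) give
$$|R|\le\{1-\zeta+o(1)\}\epsilon\pi_0(s),\qquad\pi(\pm\sigma)=\{1+o(1)\}\epsilon\pi_0(s).$$
Under $(\mathcal F)$, $|R|\le C\epsilon^2s^2$ and $\pi(\pm\sigma)\ge\epsilon s^2/C$. In both regimes there is therefore $\zeta'>0$ such that, for large $n$ and $|y|\ge1$,
$$|R|-\pi(\pm\sigma)\le-\zeta'\gamma y^2.$$

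Now $E=\gamma\{z_0(\vartheta)+z_1(\vartheta)y-W_n(y)\}+\rho R$ exactly. By (2) and (6),
$$\Gamma^\pm_{k(v)}(\vartheta,x)\le\gamma\{C_W(1+|y|)-\zeta'y^2\},\qquad|y|\ge1,$$
where $C_W$ depends on the outcome. This is at most $-\gamma$ outside a bounded range of $y$. Inside that range, (8) gives the bound $\gamma\{\Psi(z)-v+o(1)\}$. As $\tau=o(\gamma)$, the claim follows.

*Step 5: conclusion.* Let $V<v<v'$. By Step 4, Lemma 3.1a) and (5), eventually every $\vartheta\in\mathcal M_n$ has $Q(\vartheta)\le Cc^4e^{-nk(v)}$. If such a point had $\Gamma_{k(v')}(\vartheta)>\tau$, Lemma 3.1b) would give
$$(v'-v)\,n\ell\gamma\le C+5\ln c.$$
This contradicts (3) for large $n$.

So Step 3 applies, with $v'$, to every sequence from $\mathcal M_n$. Its local coordinates approach the bounded set $\{\Psi\le v'\}$, which proves b). In cases a) and c), let $v'\downarrow V$. Every limit point then minimizes $\Psi$ on $R^2\times J$, and equals $Z^J$ by Lemma 3.3. $\square$

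**Proof of Proposition 5.2:** Fix $\zeta>0$. Choose $k\le\kappa$ with $\max\eta_k=\epsilon-\zeta/\sqrt n$, and put $k'=(1-\zeta/c)k$. Pinsker's inequality gives $k/\kappa\to1$. By (1), $\max\eta_{k'}\ge\epsilon-2\zeta/\sqrt n$. By (1) and Lemma 3.2b), both $\eta_k/\epsilon$ and $\eta_{k'}/\epsilon$ converge uniformly to $2\sqrt{p(1-p)}$.

Let $\vartheta^0$ be the grid point nearest to $\theta+\{\hat F(x_0)-\frac12\}/\dot F(x_0)$. Then $\sqrt n(F_{\vartheta^0}-\hat F)$ is uniformly $O_P(1)$. By asymptotic equicontinuity, with probability as close to 1 as desired, its modulus is at most $\zeta/2$ on a small fixed neighbourhood of $x_0$. Outside that neighbourhood, $\eta_k(\frac12\pm\sigma)\le(1-\zeta')\epsilon$ for some $\zeta'>0$. Hence, with such probability and for large $n$,
$$\Gamma_k(\vartheta^0)\le-\zeta/(2\sqrt n)\le-\tau.$$

Since $n(k-k')\asymp\zeta c\gg\ln c$, Lemma 3.1 and (5) imply $\Gamma_{k'}(\vartheta)\le\tau$ throughout $\mathcal M_n$. In particular $|\vartheta-\theta|\le C\epsilon$ there. So there are points $x_\pm\to x_0$ at which $\frac12\pm\sigma(x_\pm)$ maximizes $\eta_{k'}$. At these points
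$$\pm\sqrt n\{F_\vartheta(x_\pm)-\hat F(x_\pm)\}\le2\zeta+o(1).$$
On the other hand,
$$\sqrt n\{F_\vartheta(x_\pm)-\hat F(x_\pm)\}=\sqrt n(\vartheta-\theta)\{\dot F(x_0)+o_P(1)\}-\sqrt n\{\hat F(x_0)-\tfrac12\}+o_P(1).$$
As $\zeta$ is arbitrary, the two inequalities give the result. $\square$

**Proof of Corollary 5.1:** For $m=1$, average the expansion in Proposition 5.2.

For $m\ge2$, let $D$ be the diameter of $\mathcal M_n$. Each $j_i(\hat\theta_{MMSPE})$ differs from the average of $j_i$ over $\mathcal M_n$ by $O(D^2)$, and the convergence in Step 5 is uniform over $\mathcal M_n$.

If $m=2$, then $D=o_P(\gamma/\omega)$ and $D^2=o_P(\gamma)$, so the average has the same limit. Under $(\mathcal V)$ it satisfies $j_0=O_P(n^{-1/2})$ and
$$j_1-1=\tfrac43\epsilon^2\{1+o(1)\}+(2\epsilon/n)^{1/3}\{Z_1+o_P(1)\}.$$
Since $|\vartheta-\theta|\asymp|j_0|+|j_1-1|$ near $\theta$ and $Z_1$ has no atoms, the stated order is exact.

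If $m\ge3$, then $D=O_P(\epsilon)$. Hence $j_2(\hat\theta_{MMSPE})/(2\epsilon)\Rightarrow Z_2$, which is nonzero almost surely because $q_*>0$. With the upper bound $O_P(\epsilon)$, this gives exact order $\epsilon$. Finally, $\epsilon=o(n^{-2/7})$ means $\epsilon^2=o(\gamma)$, and then all three coordinates keep their limit. $\square$

**Proof of Proposition 5.3:** Condition on data with $\sqrt n\,d_K(\hat F,F)\le D$. The constant $D$ is arbitrary, and other constants may depend on it and on $\delta$.

Use the coordinate $u=\sqrt n(\vartheta-\theta)$, in which the mesh is $\mu=a_n\sqrt n$. Let $I_u$ indicate that all the samples at $u$ match. These variables are independent, with means $w(u)=\{1-Q(\vartheta)\}^{N_{rep}}$. Set $w=0$ at lattice points outside $\Theta$, and extend $w$ to be constant on the cube centred at each lattice point.

By $(\mathcal A1)$ and Proposition 6.1a), there is a ball $S=\{|u|\le Cc\}$ such that
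$$w(u)\le2e^{-|u|^2/C}\qquad\text{outside }S. \tag{12}$$

Inside $S$ we compare $w$ with even functions. Let
$$H(u,t)=P\Big[\sup_x|\mathbb B(F(x))+u^T\dot F(x)|\le t\Big].$$
This function is even in $u$. It is jointly log-concave in $(u,t)$, by Proposition 6.1d) for finitely many $x$ and a passage to the limit.

For a grid point $\vartheta$ and any $u\in S$ in its cube, consider the difference between $\sqrt n(\hat F_{\mathbf X^*(\vartheta)}-\hat F)$ and $\mathbb B\circ F+u^T\dot F$. Except with probability $e^{-3c^2}$, it is uniformly at most $\Delta=C(1+c\sqrt\epsilon)=o(c)$. The contributions are as follows.

- The data and the rounding contribute $O(1)$.
- The remainder in $(\mathcal A1)$ contributes $O(c\epsilon)$.
- The coupling in Proposition 6.1b), with $t=4c^2$, contributes $O(1+c\epsilon)$.
- Replacing $\mathbb B\circ F_\vartheta$ by $\mathbb B\circ F$ contributes $O(1+c\sqrt\epsilon)$. Indeed, the oscillation of $\mathbb B$ over distances $C\epsilon$ exceeds $t$ with probability at most $C\epsilon^{-1}e^{-t^2/(C\epsilon)}$.

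Put $w_\pm=H(\cdot,c\pm\Delta)^{N_{rep}}$. Since $N_{rep}\le e^{2c^2}$ for large $n$,
$$w_--e^{-c^2}\le w\le w_++e^{-c^2}\qquad\text{on }S. \tag{13}$$

Choose $\lambda\in(0,1)$ with $\lambda^2>1-\delta$. By Proposition 6.1a), eventually $H(0,\lambda c)^{N_{rep}}\ge\frac12$. Define $\chi$ by
$$c-\Delta=(1-\chi)(c+\Delta)+\chi\lambda c,$$
so that $\chi\le C\Delta/c$. Log-concavity gives $w_-((1-\chi)u)\ge2^{-\chi}w_+(u)$. Therefore $\int_Sw_-\ge(1-\chi)^m2^{-\chi}\int_Sw_+$, and
$$\int_S(w_+-w_-)\le C\Delta c^{m-1}.$$
As $w_-$ is even, (12) and (13) now give
$$\Big|\sum u\,w(u)\Big|=\mu^{-m}\Big|\int u\,w(u)\,du\Big|\le C\Delta\,(c/\mu)^m,$$
where sums run over the grid.

For $|u|\le c/C$ we have $H(u,c-\Delta)\ge H(0,\lambda c)$, so $w(u)\ge\frac13$. Together with (12), this gives
$$\sum w(u)\asymp(c/\mu)^m\ge c^2,\qquad\sum|u|^2w(u)\le Cc^2\sum w(u).$$

By Chebyshev's inequality, $\sum I_u/\sum w(u)\to1$ in probability. So $\mathcal M_n=\{I_u=1\}$ with probability tending to 1, and
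$$\sqrt n(\hat\theta_{MMSPE}-\theta)=\frac{\sum uI_u}{\sum I_u}=O_P\Big(\Delta+c\big\{\textstyle\sum w(u)\big\}^{-1/2}\Big)=O_P(\Delta).$$
Finally, $\Delta/\sqrt n=C(n^{-1/2}+\epsilon^{3/2})$. $\square$
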